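# A Comparison Proof of the Quantile Sensitivity Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong (2009) showed that the derivative of a quantile with respect to a parameter is the conditional mean of the pathwise derivative, given that the output equals the quantile. We give a shorter proof under his conditions: sample paths that are differentiable with probability one and have an integrable Lipschitz constant, a continuous positive density at the quantile, a jointly continuous parameter derivative of the distribution function, and a continuous conditional mean. The proof evaluates one inequality twice. At the quantile it bounds the left side of the formula, and at a nearby random point it bounds the right side. It needs no interchange of mixed partial derivatives, no implicit differentiation, and no prior formula for probability sensitivities. We also show that continuity of the conditional mean follows from the other conditions.

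*Subject classifications:* simulation: sensitivity analysis; probability: quantiles, stochastic comparison.

## 1. Introduction

Value-at-risk in finance and percentile targets in service systems are quantiles of a random output $h(\theta,X)$. Choosing the parameter $\theta$ well requires the derivative of the $\alpha$-quantile $q_\alpha(\theta)$. The main theorem of Hong (2009, Theorem 2) states that, under regularity conditions recalled in §3,

$$q_\alpha'(\theta)=\mathrm E\big[\partial_\theta h(\theta,X)\mid h(\theta,X)=q_\alpha(\theta)\big].\tag{1}$$

The formula connects a feature of the output distribution to a quantity that can be computed along each simulated path. This paper gives a short and elementary proof of it.

### 1.1. Literature Review

For linear portfolios, Equation (1) appears in Gouriéroux et al. (2000) and in Tasche (2001), who assumes that one input has a conditional density given the others. Hoderlein and Mammen (2007) obtain a counterpart for nonseparable econometric models. Chernozhukov et al. (2015) prove a version in which the output is strictly increasing in one continuously distributed input. Pesenti et al. (2024) treat discontinuous outputs, assuming that the quantile is differentiable. In simulation, the formula underlies the estimators of Hong (2009) and Liu and Hong (2009). Jiang and Fu (2015) give a more direct derivation of Hong's estimators and simplify their asymptotic analysis.

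Hong's proof has two stages. The first computes the derivative of the distribution function $F(t;\theta)$ with respect to $\theta$. It differentiates $\mathrm E[(t-h(\theta,X))^+]$ in both variables and in both orders, using a lemma of Broadie and Glasserman (1996) and a theorem on the equality of mixed partial derivatives. The second stage differentiates the identity $F(q_\alpha(\theta);\theta)=\alpha$.

The first stage can also be carried out with smooth test functions, because its conclusion is the integrated continuity equation of transport theory (Ambrosio et al. 2008, Chapter 8; see Cont 2026, Lemma 6.3, for the resulting motion of quantiles). One then differentiates the mean of a test function in two ways, identifies the integrands, and applies the implicit function theorem. That route and Hong's are the closest to ours.

### 1.2. Contributions and Organization

We replace the two stages by one comparison. We move a threshold at a trial speed $c$ and ask whether the probability below it rises or falls. The answer places both sides of Equation (1) on the same side of $c$, and this forces them to be equal. The only analytic tools are the mean value theorem, the chain rule, and one application of dominated convergence.

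We fix notation in §2 and give the complete proof in §3. In §4, we recover Hong's probability sensitivity formula from two limits in that proof. In §5, we show that one of his assumptions is redundant when the density is positive, and that two conditions he leaves implicit are needed. We do not revisit his results on estimators.

## 2. Problem Definition

Let $\Theta\subset\mathbb R$ be open, let $X$ be a random vector whose law does not depend on the parameter, and let $h(\theta,X)$ be real valued. Write $F(t;\theta)=\Pr\{h(\theta,X)\le t\}$. For $0<\alpha<1$, let $q_\alpha(\theta)=\inf\{t:F(t;\theta)\ge\alpha\}$. At every parameter value,

$$F(t;\theta)>\alpha\ \Rightarrow\ q_\alpha(\theta)\le t,\qquad F(t;\theta)<\alpha\ \Rightarrow\ q_\alpha(\theta)\ge t.\tag{2}$$

Also, $F(q_\alpha(\theta);\theta)=\alpha$ whenever $F(\cdot\,;\theta)$ is continuous at the quantile.

Fix $\theta\in\Theta$, and abbreviate

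$$Y_\delta=h(\theta+\delta,X),\qquad Y=Y_0,\qquad D=\partial_\theta h(\theta,X),\qquad g(t)=\mathrm E[D\mid Y=t].$$

Our goal is to show that $q_\alpha'(\theta)$ exists and equals $g(q_\alpha(\theta))$.

## 3. A Direct Proof of the Quantile Formula

The following are Hong's three assumptions at a point $a$. He imposes them for all parameter values, whereas we need them only at the fixed $\theta$.

**Assumption 1.** *The derivative $D$ exists w.p.1, and $|Y_\delta-Y|\le k(X)|\delta|$ for all small $\delta$, where $\mathrm E[k(X)]<\infty$.*

In particular, $D$ is integrable, so $g$ is defined up to a null set of the law of $Y$.

**Assumption 2.** *The variable $Y$ has a continuous density $f$ near $a$. The derivative $\partial_\theta F$ exists near $(a,\theta)$ and is continuous at $(a,\theta)$.*

Continuity of $\partial_\theta F$ is meant jointly in the two variables, as the calculus theorems in Hong's proof require.

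**Assumption 3.** *The function $g$ has a version that is continuous at $a$.*

We work with this version. If $f(a)>0$, all such versions have the same value at $a$. Hong does not list $f(a)>0$ as a hypothesis, but his proof divides by $f(a)$. We show in §5.2 that Equation (1) can fail without this positivity, and also without joint continuity.

**Theorem 1.** *Let Assumptions 1–3 hold at $a=q_\alpha(\theta)$, and let $f(a)>0$. Then $q_\alpha$ is differentiable at $\theta$, and $q_\alpha'(\theta)=g(a)$.*

**Proof.** We show that both sides equal $v=-\partial_\theta F(a;\theta)/f(a)$. For $c\in\mathbb R$ and $\delta\ne0$, let

$$R_c(t,\delta)=\frac{F(t+c\delta;\theta+\delta)-F(t;\theta)}{\delta}.$$

Add and subtract $F(t+c\delta;\theta)$ in the numerator. For $(t,\delta)$ near $(a,0)$, the mean value theorem gives $R_c(t,\delta)=\partial_\theta F(t+c\delta;\theta^*)+cf(t^*)$, where $|\theta^*-\theta|\le|\delta|$ and $|t^*-t|\le|c\delta|$. By Assumption 2,

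$$R_c(t,\delta)\to\partial_\theta F(a;\theta)+cf(a)\quad\text{as }(t,\delta)\to(a,0).\tag{3}$$

Suppose that $c>v$. The limit $(c-v)f(a)$ is then positive, so for some $\epsilon>0$,

$$R_c(t,\delta)>0\quad\text{whenever }|t-a|<\epsilon\text{ and }0<|\delta|<\epsilon.\tag{4}$$

*Evaluate (4) at $t=a$.* It says that $F(a+c\delta;\theta+\delta)-\alpha$ has the sign of $\delta$. By (2),

$$\frac{q_\alpha(\theta+\delta)-a}{\delta}\le c\quad\text{for }0<|\delta|<\epsilon.\tag{5}$$

*Evaluate (4) at a random point.* Let $T$ be independent of $X$, with distribution function $\Phi$ and a continuous density $K$ supported in $(a-\epsilon,a+\epsilon)$. Conditioning on $T$ and on $X$, respectively, gives

$$\mathrm E[F(T+c\delta;\theta+\delta)]=\Pr\{Y_\delta-c\delta\le T\}=1-\mathrm E[\Phi(Y_\delta-c\delta)],$$

including when $\delta=0$. Therefore, as $\delta\to0$,

$$\mathrm E[R_c(T,\delta)]=\mathrm E\left[\frac{\Phi(Y)-\Phi(Y_\delta-c\delta)}{\delta}\right]\to\mathrm E[K(Y)(c-D)]=\mathrm E[K(Y)(c-g(Y))].\tag{6}$$

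Dominated convergence applies because the quotient is at most $(k(X)+|c|)\max K$ in absolute value. By (4), the limit is nonnegative. If $g(a)>c$, we could choose $K$ positive at $a$ and supported where $g>c$. Because $f(a)>0$, the limit would then be negative. Hence $g(a)\le c$.

If $c<v$, the sign in (4) is reversed, and the same two evaluations give the reverse of (5) and $g(a)\ge c$. Letting $c$ approach $v$ from each side shows that $q_\alpha'(\theta)=v=g(a)$. □

**Remarks.** (1) Only the sign of $R_c$ enters the two evaluations. This is why we never differentiate $F$ under an integral, and why the differentiability of $q_\alpha$ comes out of the proof without the implicit function theorem.

(2) The individual devices are classical. The number $v$ is the inverse-transform derivative of perturbation analysis (Suri and Zazanis 1988). Bracketing a quantile by (2) is the usual way to prove consistency of sample quantiles (Serfling 1980). The random threshold is the test-function smoothing described in §1.1. Passing from ordered distribution functions to ordered means is the basic property of stochastic dominance (Shaked and Shanthikumar 2007). Our contribution is to obtain both sides of Equation (1) from the single inequality (4).

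## 4. From the Quantile Argument to Probability Sensitivity

The limits (3) and (6) do not require $a$ to be a quantile or $f(a)$ to be positive. They therefore also yield Theorem 1 of Hong (2009), which the proof above did not need.

**Theorem 2.** *Let Assumptions 1–3 hold at a real number $a$. Then $\partial_\theta F(a;\theta)=-f(a)g(a)$.*

**Proof.** Let $\eta>0$. By (3) with $c=0$ and the continuity of $fg$ at $a$, there is an $\epsilon>0$ such that

$$|R_0(t,\delta)-\partial_\theta F(a;\theta)|\le\eta\quad\text{and}\quad|f(t)g(t)-f(a)g(a)|\le\eta$$

whenever $|t-a|<\epsilon$ and $0<|\delta|<\epsilon$. Take $T$ as before, with this $\epsilon$. By (6),

$$\mathrm E[R_0(T,\delta)]\to-\int K(t)g(t)f(t)\,dt=-\mathrm E[f(T)g(T)].$$

Hence $|\partial_\theta F(a;\theta)+f(a)g(a)|\le2\eta$, and $\eta$ is arbitrary. □

## 5. Discussions on the Assumptions

Nothing in this section is needed for Theorems 1 and 2.

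### 5.1. Continuity of the Conditional Mean

Hong notes that Assumption 3 is usually hard to check in applications. For the quantile formula, it need not be checked.

**Theorem 3.** *Let Assumptions 1 and 2 hold at $a$, and let $f(a)>0$. Then Assumption 3 holds at $a$.*

**Proof.** Statements (4) and (6) were derived without Assumption 3. For $c>v$, they show that the finite signed measure $A\mapsto\mathrm E[(c-g(Y))1_{\{Y\in A\}}]$ has a nonnegative integral against every nonnegative continuous function supported in $(a-\epsilon,a+\epsilon)$. The measure is therefore nonnegative on that interval, so $g(Y)\le c$ w.p.1 on $\{|Y-a|<\epsilon\}$. The reverse inequality holds for $c<v$.

Taking $c=v\pm1/n$, we obtain open intervals $I_n\ni a$ such that the sets $N_n=\{t\in I_n:|g(t)-v|>1/n\}$ are null for the law of $Y$. Redefine $g$ to equal $v$ on the null set $\{a\}\cup\bigcup_nN_n$. The new version satisfies $|g(t)-g(a)|\le1/n$ on $I_n$ for every $n$, so it is continuous at $a$. □

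### 5.2. Positivity and Joint Continuity

We give two examples of the same form. Let $\Theta=(-1/2,1/2)$, let $X$ be uniform on $(-1/2,1/2)$, and let $h(\theta,X)$ be the solution $t$ of $P(t,\theta)=X$. In both examples:

- $P(\cdot,\theta)$ is an increasing bijection of $\mathbb R$;
- away from the origin, $P$ is continuously differentiable and $\partial_tP>0$;
- $P(\theta,\theta)=0$ and $\partial_\theta P(t,0)=0$.

It follows that $F=1/2+P$ wherever $|P|<1/2$, and that the median is $q_{1/2}(\theta)=\theta$. For $X\ne0$, we have $\partial_\theta h=-\partial_\theta P/\partial_tP$, evaluated at $(h,\theta)$. Thus $g$ is continuous for every $\theta$, and $g\equiv0$ when $\theta=0$. At $\theta=0$, Equation (1) would read $1=0$.

**Example 1 (vanishing density).** Let $P(t,\theta)=t^3+\theta^2t-2\theta^3$. Then

$$|\partial_\theta P|=|2\theta t-6\theta^2|\le7(3t^2+\theta^2)=7\,\partial_tP,$$

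so Assumption 1 holds with $k=7$. Assumption 2 holds because $F$ is locally a polynomial. The only hypothesis of Theorem 1 that fails at $\theta=0$ is $f(0)>0$.

**Example 2 (separate continuity).** Let $w=(1-\theta^2/t^2)^+$, with $w=0$ when $t=0$, and let $P(t,\theta)=tw^2+\theta^2(t-\theta)$. Away from the origin,

$$\partial_tP=w(4-3w)+\theta^2\ge w+\theta^2,\qquad\partial_\theta P=-4w\theta/t+2\theta t-3\theta^2,$$

where $w\theta/t$ is read as zero when $t=0$.

We first check Assumption 1. Because $\pm P(\pm1,\theta)\ge9/16$, we have $|h|<1$. For $|t|<1$, the term $|2\theta t-3\theta^2|$ is at most $7\theta^2$ if $|t|\le2|\theta|$. Otherwise $w\ge3/4$, and the term is at most $2\le3w$. Also, $|w\theta/t|\le w$. Hence $|\partial_\theta P|\le11\,\partial_tP$, and Assumption 1 holds with $k=11$.

For every $\theta$, the density is continuous and positive near the median; note that $P(t,0)=t$. Moreover, $\partial_\theta P(t,0)=0$ and $\partial_\theta P(0,\theta)=-3\theta^2$, so $\partial_\theta F$ is continuous in each variable separately at the origin. The only hypothesis of Theorem 1 that fails is joint continuity there.

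## 6. Conclusions

Under Hong's assumptions and a positive density, the quantile sensitivity formula follows from the sign of one difference quotient, evaluated at the quantile and at a random point near it. The same two limits give the probability sensitivity formula, where positivity is not needed. When the density is positive, the argument also shows that continuity of the conditional mean follows from the other assumptions.
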